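# Empirical likelihood at the critical dimension for scale mixtures of independent components

Claude

*Autonomous unpublished manuscript*

## Summary

We give a uniform approximation to the null distribution function of the empirical likelihood ratio $w_n$ for a $p$-dimensional mean, with no condition on how fast $p\to\infty$ relative to the sample size $n$. The data are nonsingular linear transformations of independent components, multiplied by a random scale. The components, the scale and its reciprocal are assumed to have bounded moments of every order. Under this model, $w_n$ can be centred and scaled to be asymptotically normal if and only if $(n-2p)/n^{1/2}\to\infty$. If this quantity has a finite limit $\gamma$, an explicit multiple of $n^{1/2}\exp(-w_n/n)$ converges in distribution to the positive part of a $N(\gamma,1)$ variable.

*Some key words*: Asymptotic normality; Convex cone; Critical dimension; Empirical likelihood; High-dimensional data.

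## 1. Introduction

The empirical likelihood of Owen (1988, 1990) gives confidence regions that need no parametric model and, in fixed dimension, are calibrated by a chi-squared law. A large dimension causes two difficulties. The calibration deteriorates, and eventually the true mean leaves the convex hull of the sample, so that the statistic is infinite. This paper describes both effects, and the passage from one to the other, by a single formula.

For independent observations $X_1,\ldots,X_n$ in $R^p$ with mean $\mu$, the empirical likelihood ratio statistic is

$$w_n=\inf\Big\{-2\sum_{i=1}^n\log(n\pi_i):\ \pi_i\ge0,\ \sum_{i=1}^n\pi_i=1,\ \sum_{i=1}^n\pi_iX_i=\mu\Big\},\tag{1}$$

where an empty infimum is $\infty$. Work on growing dimension has concentrated on conditions under which

$$(2p)^{-1/2}(w_n-p)\to N(0,1)\tag{2}$$

in distribution. Hjort et al. (2009) allowed $p=o(n^{1/3})$ for bounded components. Chen et al. (2009, Theorem 3) studied a linear model with $4k$ finite moments and obtained rates that approach $n^{1/2}$ as $k$ increases. They suggested that $o(n^{1/2})$ cannot be improved. Liu et al. (2013) obtained comparable rates without the linear structure. The fastest rate we know of is $p=o\{(n/\log n)^{2/3}\}$, proved by Shen & Xu (2026) for sub-Gaussian estimating functions. It is close to the parametric rate of Portnoy (1988). Larger dimensions have been reached by modifying the statistic (Lahiri & Mukhopadhyay, 2012; Chen et al., 2015; Cui et al., 2020).

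At the other end of the range, consider a sample in general position from a law symmetric about $\mu$. Wendel (1962) showed that its convex hull contains $\mu$ with probability $\mathrm{pr}\{\mathrm{Bi}(n-1,1/2)\ge p\}$, and Tsao (2004) drew the consequences for the coverage of empirical likelihood regions. This probability falls from one to zero in the window $p=n/2+O(n^{1/2})$. It does not describe the finite values of $w_n$, which are what a calibration requires.

Under the model of §2, we find the asymptotic distribution of $w_n$ for every sequence $p\to\infty$. Our main findings concern the boundary $p/n\to1/2$, where about half of the optimal weights become negligible relative to $1/n$. After recentring and rescaling, normality persists exactly as long as $(n-2p)/n^{1/2}\to\infty$. Inside the window, the finite values of $w_n$ are of order $n\log n$, and their fluctuations are of order $n$ with an explicit nonnormal law.

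## 2. Preliminaries

We assume that

$$X_i=\mu+\xi_i\Gamma Z_i\quad(i=1,\ldots,n),\tag{3}$$

where $\Gamma$ is a nonsingular $p\times p$ matrix, $Z_i=(Z_{i1},\ldots,Z_{ip})^{\rm T}$, and the following conditions hold.

*Assumption* 1. The $Z_{ij}$ are independent, with mean zero and variance one. Their laws may depend on $i$, $j$ and $n$, but $\sup_{i,j,n}E|Z_{ij}|^q<\infty$ for every $q>0$.

*Assumption* 2. The $\xi_i$ are independent copies of a fixed positive variable $\xi$, and are independent of the $Z_{ij}$. Moreover $E(\xi^2)=1$, and $E(\xi^q)<\infty$ for every real $q$.

The case $\xi=1$ is the independent component model. The components may be skewed or discrete. A nonconstant $\xi$ makes the standardized coordinates dependent, and gives for example all finite scale mixtures of normal laws. Since (1) is affine invariant, no condition on the eigenvalues of $\Gamma\Gamma^{\rm T}$ is needed, and we take $\Gamma=I_p$ and $\mu=0$ in the proofs.

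Model (3) does not contain the earlier models. Chen et al. (2009) allow a rectangular $\Gamma$, finitely many moments and a moment condition in place of independence. Shen & Xu (2026) require lighter tails but no component structure. We make no claim for those models outside (3).

Our approximation involves functions that depend only on the law of $\xi$. Let $G\sim N(0,1)$ be independent of $\xi$. For $b>0$, define a number $s>0$ and a positive random variable $V$ by

$$G=\frac{s\xi}{b}V+\frac b\xi\Big(1-\frac1V\Big),\qquad E(V)=1.\tag{4}$$

Put $U=s\xi V/b$, $\psi=U^2+2s\log V$ and

$$h=-2E(\log V),\qquad d=E(U^2),\qquad v=\mathrm{var}(\psi)-2d.\tag{5}$$

Lemma 1 in the Appendix shows that $b\mapsto h$ is a bijection of $(0,\infty)$. We therefore regard $d$, $v$ and $s$ as functions of $h$. They are positive and continuous, and $d'(h)=s(h)<1$. As $h\to0$,

$$s(h)\to1,\qquad h-d(h)\sim E(\xi^4)h^2/2,\qquad v(h)\sim2h.\tag{6}$$

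As $h\to\infty$, with $\omega=E(\xi^{-1})\exp\{E(\log\xi)\}$,

$$1/2-d(h)\sim s(h)\sim\omega^2e^{-h}/(2\pi),\qquad v(h)\to1/4.\tag{7}$$

Thus $d$ increases from $0$ to $1/2$. We write $\Phi$ for the standard normal distribution function, $z_+=\max(z,0)$ and $z_-=\max(-z,0)$.

## 3. Effects of critical dimension

We begin with the approximation from which the other results follow.

**Theorem 1.** *Under* (3) *and Assumptions* 1 *and* 2, *if $p\to\infty$ as $n\to\infty$, then*

$$\sup_{0<h<\infty}\left|\mathrm{pr}(w_n\le nh)-\Phi\left[\frac{nd(h)-p}{\{nv(h)\}^{1/2}}\right]\right|\to0.\tag{8}$$

No upper bound on $p$ is imposed, and the approximation does not depend on the laws of the $Z_{ij}$. Letting $h\to\infty$ gives

$$\mathrm{pr}(w_n<\infty)=\Phi\{(n-2p)/n^{1/2}\}+o(1),\tag{9}$$

in agreement with Wendel's formula.

Near the boundary, an expansion about equal weights is unavailable, so the proof uses the level sets of the likelihood. Define the closed convex cone

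$$C_h=\Big\{u\in[0,\infty)^n:\ \prod_{i=1}^n(u_i/\xi_i)^{1/n}\ge e^{-h/2}\,n^{-1}\sum_{i=1}^nu_i/\xi_i\Big\}.$$

Let $x_j=(Z_{1j},\ldots,Z_{nj})^{\rm T}$ for $j\le p$, and continue this sequence with independent vectors of random signs. Put

$$K_j=C_h\cap x_1^\perp\cap\cdots\cap x_j^\perp,\qquad N=\min\{j:K_j=\{0\}\}.$$

The substitution $u_i=\xi_i\pi_i$ in (1) shows that

$$w_n\le nh\quad\text{if and only if}\quad N>p.\tag{10}$$

For normal $Z_{ij}$, the law of $N$ is governed by the conic intrinsic volumes of $C_h$ (Amelunxen et al., 2014; McCoy & Tropp, 2014). Goldstein et al. (2017) proved a central limit theorem for intrinsic volumes by relating them to the projection of a Gaussian vector on the cone. We borrow the use of that projection, and of an exponential transform of its squared length, from these papers.

For nonnormal entries, Oymak & Tropp (2018) showed that such transitions have a universal location to first order. Here we need accuracy on the scale of the fluctuations of $N$, uniformly as $C_h$ approaches the orthant. We obtain it by adding one equation at a time and showing that the transform yields an approximate martingale.

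Theorem 1 determines how large $p$ can be for asymptotic normality. For $p<n/2$, let $h_n$ solve $d(h_n)=p/n$.

**Theorem 2.** *Under the conditions of Theorem* 1, *there are constants $a_n$ and $c_n>0$ such that $(w_n-a_n)/c_n\to N(0,1)$ in distribution if and only if $(n-2p)/n^{1/2}\to\infty$. In that case*

$$\frac{s(h_n)(w_n-nh_n)}{\{nv(h_n)\}^{1/2}}\to N(0,1)\tag{11}$$

*in distribution. The particular normalization* (2) *is valid if and only if $p=o(n^{2/3})$.*

Theorem 2 includes sequences with $p/n\to1/2$. For these, (7) shows that $h_n=\log[\omega^2n/\{\pi(n-2p)\}]+o(1)$, and that the scaling constant in (11) is asymptotic to $n^{3/2}/(n-2p)$. The scaling constant reaches order $n$ in the critical window, where the form of the limit changes.

**Theorem 3.** *Under* (3) *and Assumptions* 1 *and* 2, *if $(n-2p)/n^{1/2}\to\gamma\in R$, then*

$$\pi^{-1}\omega^2n^{1/2}\exp(-w_n/n)\to(\gamma+G)_+\tag{12}$$

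*in distribution, and $\mathrm{pr}(w_n=\infty)\to\Phi(-\gamma)$.*

The quantity $\exp(-w_n/n)$ is the squared geometric mean of the optimal $n\pi_i$. In the window it behaves as a censored normal variable, whose atom at zero accounts for the infinite values of $w_n$. The scale mixture enters only through $\omega\ge1$, which equals one for independent components.

When the law of $\xi$ is known, Theorem 1 gives one calibration for all regimes. Let $z_\alpha=\Phi^{-1}(1-\alpha)$ and suppose that $(n-2p)/n^{1/2}>z_\alpha$. By (6), (7) and continuity, the equation

$$nd(h)-p=z_\alpha\{nv(h)\}^{1/2}\tag{13}$$

has a solution $h$. By (8), the critical value $nh$ has asymptotic coverage $1-\alpha$. If instead $\limsup(n-2p)/n^{1/2}<z_\alpha$, then (9) shows that no finite critical value attains that coverage.

## 4. Numerical consequences

The figures in this section are evaluations of the limit laws, not simulation results. Suppose that the normal calibration (11) is used when $(n-2p)/n^{1/2}\to\gamma>0$. By (7) and (12), the left-hand side of (11) converges to $-\gamma\log\{(1+G/\gamma)_+\}$. The one-sided test of nominal level $\alpha$ therefore has limiting size

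$$\Phi[-\gamma\{1-\exp(-z_\alpha/\gamma)\}].$$

For $\alpha=0.05$ this is about $0.13$, $0.10$ and $0.08$ at $\gamma=2$, $3$ and $5$, whereas (13) has limiting size $0.05$ in each case. At $\gamma=3$ the statistic is infinite with limiting probability only about $0.001$. Nonnormality thus matters well before failure of the convex hull condition becomes common.

## Appendix

### *Technical details*

We first study the functions in (5) and the case of small $p$.

**Lemma 1.** *The assertions made about* (4)–(7) *in* §2 *hold. Moreover, uniformly in $h$,*

$$v\asymp d,\quad E|V-1|\asymp d^{1/2},\quad b^2=O(1/d),\quad \mathrm{var}(V)=O(d),$$

$$\mathrm{var}(\log V)=O\{(1+h)^2d\},\quad E(\psi^4)=O(d^2).$$

*Proof.* For given $b,s>0$, the first equation in (4) has one positive root $V$, and $\partial V/\partial s<0$. As $s\to\infty$, $V$ decreases to zero. As $s\to0$, it increases to infinity on $\{\xi G\ge b\}$. Hence $E(V)=1$ determines $s$. Locally in $(b,s)$, the variables $V$, $1/V$ and their derivatives are bounded by polynomials in $|G|$, $\xi$ and $1/\xi$. By the implicit function theorem, $s$, $h$, $d$ and $v$ are continuously differentiable in $b$.

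Equation (4) can be written $U-s/U=G-b/\xi$, so that $U'=\partial U/\partial G=U^2/(U^2+s)$. Also $E\{(G-U)U\}=sE(V-1)=0$. Gaussian integration by parts gives

$$d=E(GU)=E(U')<1,\qquad(1-s)d=E\{U^4/(U^2+s)\}>0.\tag{A1}$$

Suppose that $b_1$ and $b_2$ give the same $h$. By Jensen's inequality,

$$E\{(G-U_1)U_2\}=(b_1s_2/b_2)\{1-E(V_2/V_1)\}\le0.$$

Adding the same inequality with the indices interchanged gives $E(U_1-U_2)^2\le0$. Since $s/b=E(U/\xi)$, it follows that $V_1=V_2$, and then that $b_1=b_2$. Thus $h$ is strictly monotone in $b$. Differentiating $d=E(2GU-U^2)$ in $b$ gives

$$\dot d=2E\{(G-U)\dot U\}=2sE(\dot V-\dot V/V)=s\dot h.$$

Hence $d'(h)=s(h)$.

Given $\xi$, expand $U$ in orthonormal Hermite polynomials of $G$, and let $\alpha_j$ be the mean square of the $j$th coefficient. Then $\sum j\alpha_j=E(U'^2)\le E(U')=\sum\alpha_j$. Since $\partial\psi/\partial G=2U$, we have $\mathrm{var}(\psi)\ge4\sum\alpha_j/(j+1)$. Therefore

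$$v\ge\sum_{j\ge0}\alpha_j\Big(\frac4{j+1}-2+j-1\Big)=\sum_{j\ge0}\alpha_j\frac{(j-1)^2}{j+1}\ge\alpha_0>0.$$

Let $b\to\infty$. As $s<1$, (4) shows that $V\to1$ and $U\to0$ pointwise, and that $1/V\le1+\xi^2+\xi|G|$ for $b\ge1$. Multiply (4) by $\xi$ and take expectations. Using $E(1/V-1)=E\{(V-1)^2/V\}$ and $b(V-1)=\xi V(G-U)$, we obtain

$$sE(\xi^2V)=E\{\xi^2V(G-U)^2\}.\tag{A2}$$

By Fatou's lemma the right-hand side is at least $1+o(1)$. If $V>2$, then $\xi G\ge b/2$ and $U\le G$. The left-hand side is therefore at most $2s+bE\{\xi GI(\xi G\ge b/2)\}=2s+o(1)$. Thus eventually $s\ge1/3$, and so $V\le2+6G^2$.

Dominated convergence in (A2) now gives $s\to1$. It also gives, in every $L^q$,

$$b(V-1)\to\xi G,\quad b\log V\to\xi G,\quad bU\to\xi,\quad b\psi\to2\xi G.$$

Hence $h=2E(V-1-\log V)\sim b^{-2}$, $d\sim b^{-2}$ and $v\sim2b^{-2}$. By (A1), $1-s\sim E(\xi^4)h$. Integration proves (6).

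Let $b\to0$. The ratio $s/b=E(U/\xi)$ is bounded because $d<1$, so $s\to0$. We have

$$\log U=\tfrac12\log s+\operatorname{arsinh}\{(G-b/\xi)/(2s^{1/2})\},\qquad|U-G_+|\le b/\xi+s^{1/2}.$$

Thus $d\to1/2$ and $s/b\to(2\pi)^{-1/2}E(\xi^{-1})$. The function arsinh is odd and 1-Lipschitz, so the mean of the arsinh term is $O(bs^{-1/2})=o(1)$. It follows that

$$h=-\log s+\log\{\omega^2/(2\pi)\}+o(1).$$

The same representation gives $E|\log V|^q=O(h^q)$. Hence $\psi\to G_+^2$ in every $L^q$, and $v\to5/4-1$. As $1/2-d(h)=\int_h^\infty s(t)\,dt$, this proves (7).

The two limits show that $h$ ranges over $(0,\infty)$. Together with continuity, they also give the uniform bounds. □

**Lemma 2.** *If $p\to\infty$ and $p=o(n^{1/2})$, then* (2) *holds.*

*Proof.* This is the range of the classical expansion. Put $Y_i=\xi_iZ_i$, $A_i=Y_iY_i^{\rm T}-I_p$ and $S=n^{-1}\sum Y_iY_i^{\rm T}$. Then $E\,\mathrm{tr}\{(S-I_p)^2\}=O(p^2/n)\to0$.

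Write $n^2(S-I_p)\bar Y=\sum_{i,l}A_iY_l$. The terms with $i\ne l$ have mean square $O(p^2)$, and are orthogonal for different sets $\{i,l\}$. The diagonal terms are independent, with means of norm $O(p)$ and mean squares $O(p^3)$. Hence $\|(S^{-1}-I_p)\bar Y\|=O_p(p/n)$.

Let $W_i=Y_i^{\rm T}S^{-1}\bar Y$. Since $E(Y_i^{\rm T}\bar Y)^4=O(p^2/n^2)$, we have $\sum W_i^4=O_p(p^2/n+p^6/n^3)=o_p(1)$. Also

$$Q=\sum W_i=\sum W_i^2=n\|\bar Y\|^2+o_p(p^{1/2}).$$

The Cauchy–Schwarz inequality gives $\sum|W_i|^3=o_p(p^{1/2})$.

With probability tending to one, the weights $(1-W_i)/(n-Q)$ are feasible in (1). Moreover, $\log z\le z-1$ shows that all feasible weights satisfy $\sum\log\{n\pi_i(1+W_i)\}\le0$. Hence

$$2\sum\log(1+W_i)\le w_n\le-2\sum\log(1-W_i)-2Q,$$

and both bounds equal $Q+o_p(p^{1/2})$. Given the $\xi_i$, the $p$ summands of $n\|\bar Y\|^2$ are independent. Uniformly, they have means $1+O_p(n^{-1/2})$, variances $2+o_p(1)$ and fourth moments $O_p(1)$. Lyapunov's theorem completes the proof. □

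From now on, $g\sim N(0,I_n)$ is independent of the data. For a closed convex cone $K\subset R^n$, let $u_K(y)$ be the Euclidean projection of $y$ on $K$, and put

$$r_K=\|u_K\|,\qquad R_K=r_K^2,\qquad k(K)=E_g\{R_K(g)\}.$$

The number $k(K)$ is the statistical dimension of Amelunxen et al. (2014). We omit the subscript $K$ when it is clear, and use the following standard facts.

The function $r(y)=\max\{a^{\rm T}y:a\in K,\|a\|\le1\}$ is convex and 1-Lipschitz. The function $R(y)=\max_{a\in K}(2a^{\rm T}y-\|a\|^2)$ is convex with gradient $2u(y)$, and $y^{\rm T}u(y)=R(y)$. Further,

$$\|u(y)-u(y')\|^2\le(y-y')^{\rm T}\{u(y)-u(y')\},\tag{A3}$$

$$R_{K\cap x^\perp}(y)=\inf_{t\in R}R_K(y+tx).\tag{A4}$$

Identity (A4) holds because $r_K$ is the distance to the polar cone $K^\circ$, and the polar of $K\cap x^\perp$ is the closure of $K^\circ+\mathrm{span}(x)$.

**Lemma 3.** *Let $h$ depend on $n$ in such a way that $\delta=nd(h)\ge n^{2/5}$. Then, in distribution,*

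$$\{R_{C_h}(g)-\delta\}/\{nv(h)+2\delta\}^{1/2}\to N(0,1).$$

*Proof.* Put $\ell=\log n$ and suppose first that $h\le2\ell$. Define $U_i,V_i,\psi_i$ from $(g_i,\xi_i)$, and let $U$ now denote the vector $(U_i)$. A bar denotes an average over $i$. By Lemma 1,

$$\Delta=\overline{\log V}+h/2=O_p\{\ell(d/n)^{1/2}\}.$$

For $a\in C_h$, the inequality between arithmetic and geometric means gives $\sum a_i/(\xi_iV_i)\ge e^{-\Delta}\sum a_i/\xi_i$. By (4), $(g-U)^{\rm T}a\le b\Delta\sum a_i/\xi_i$. Therefore

$$R_{C_h}(g)\le\sum(U_i+b\Delta/\xi_i)^2=\|U\|^2+2ns\Delta+O_p(\ell^2).$$

For a lower bound, take $a_i=U_ie^{\eta\sigma_i}$ with $\sigma_i=\mathrm{sgn}(1-V_i)$. This vector lies in $C_h$ if

$$\Lambda(\eta)=\Delta+\eta\bar\sigma-\log\overline{Ve^{\eta\sigma}}=0.$$

We have $\Lambda(0)=O_p\{\ell(d/n)^{1/2}\}$, $\Lambda'(0)=E|V-1|+O_p(n^{-1/2})$ and $|\Lambda''|\le1$. Since $E|V-1|\asymp d^{1/2}\ge n^{-3/10}$, with probability tending to one there is a root $\eta=O_p(\ell n^{-1/2})$. For this root,

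$$\begin{aligned}R_{C_h}(g)\ge2g^{\rm T}a-\|a\|^2&=\|U\|^2-\|a-U\|^2+2ns\big(e^{\Delta+\eta\bar\sigma}-\overline{e^{\eta\sigma}}\big)\\&=\|U\|^2+2ns\Delta+O_p(\ell^2).\end{aligned}$$

Thus $R_{C_h}(g)=\delta+\sum\{\psi_i-E(\psi)\}+O_p(\ell^2)$. Lyapunov's theorem applies by Lemma 1.

If $h>2\ell$, then $R_{C_{2\ell}}(g)\le R_{C_h}(g)\le\sum(g_i)_+^2$. Both bounds are asymptotically normal with centre $n/2$ and variance $5n/4$. By (7), $\delta=n/2+o(1)$ and $v(h)\to1/4$, so the result follows. □

Let $\Psi(a)=E(a+G)_-$. We write $A\le_{\rm cx}B$ if $E\phi(A)\le E\phi(B)$ for all convex $\phi$. Part (ii) of the next lemma is an expansion of the type studied by El Karoui & Jiao (2009).

**Lemma 4.** (i) *Let $A$ and $B$ be bounded variables, and let the law of $A$ have density at most $\Lambda$ with respect to that of $B$. Then $A-EA\le_{\rm cx}\Lambda(B-EB)$.*

(ii) *Let $S$ be a sum of independent centred variables bounded by $\beta$, with $E(S^2)=1$ and $E(S^3)=\kappa$. Then, for an absolute constant $C$,*

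$$\sup_a|E(a+S)_--\Psi(a)-\kappa\Psi'''(a)/6|\le C\beta^{3/2}.$$

*Proof.* (i) For centred variables, the convex order is equivalent to the ordering of the integrals of their quantile functions over $(\alpha,1)$ for all $\alpha\in(0,1)$ (Shaked & Shanthikumar, 2007, §3.A). If $A$ has distribution function $F$, Hoeffding's covariance identity expresses this integral for $A-EA$ as

$$\int\min[(1-\alpha)F(z),\ \alpha\{1-F(z)\}]\,dz.$$

Both $F$ and $1-F$ are at most $\Lambda$ times their counterparts for $B$.

(ii) Since $|\kappa|\le\beta$, we may assume that $\beta$ is small. Let $\varphi$ be the characteristic function of $S$. The identity $|z|=(2/\pi)\int_0^\infty(1-\cos\tau z)\tau^{-2}d\tau$ bounds the error by

$$\int_0^\infty\big|\varphi(\tau)-e^{-\tau^2/2}(1-\mathrm i\kappa\tau^3/6)\big|\,\tau^{-2}\,d\tau.$$

Let $T=c/\beta$ with $c$ a small constant. On $[0,T]$, $\log\varphi(\tau)=-\tau^2/2-\mathrm i\kappa\tau^3/6+O(\beta^2\tau^4)$. This range contributes $O(\beta^2)$, and $\int_{-T}^T|\varphi|^2\le C$.

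Now $|\varphi|^2$ is a characteristic function, and the triangular kernel has a nonnegative Fourier transform. Hence $\int|\varphi(\tau)|^2(1-|\tau-\tau_0|/T)_+d\tau$ is largest at $\tau_0=0$. By the Cauchy–Schwarz inequality, the integral of $|\varphi|$ over any interval of length $T$ is $O(T^{1/2})$. Summing over such intervals, the range $(T,\infty)$ contributes $O(T^{-3/2})$. □

In the remaining lemmas, $n^{2/5}\le\delta\le n$ and $L=n^\epsilon$, where $\epsilon>0$ is a sufficiently small absolute constant. We write $a\prec b$, or $a=O_\prec(b)$, if $|a|\le L^cb$ for large $n$, with $c$ an absolute constant not depending on $\epsilon$. A quantity is *negligible* if it is $O(n^{-q})$ for every $q$, and an event is *overwhelming* if its complement has negligible probability. Random bounds are understood to hold on overwhelming events, with probability estimates uniform in all parameters. The integrands below have polynomially bounded second moments, so exceptional events contribute negligibly to expectations.

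A random vector $x\in R^n$, independent of $g$, is *admissible* if its coordinates are independent, have mean zero and variance one, and are bounded by $L$.

Let $e$ have independent centred coordinates bounded by $\beta$. Each coordinate is dominated in the convex order by $\beta$ times a random sign, and hence by $2\beta G$. Thus $E\{r_K(\pm e)^q\}\le(2\beta)^qE\{r_K(g)^q\}$ for $q\ge1$. Gaussian concentration and Markov's inequality give, for $k(K)\ge1$,

$$\sup\{|e^{\rm T}a|:a\in K,\ \|a\|\le1\}\prec\beta\,k(K)^{1/2}.\tag{A5}$$

By truncating and recentring, (A5) remains true if $\beta\ge n^{-2}$, the coordinates have polynomially bounded second moments, and the bound $|e_i|\le\beta$ holds only on an overwhelming event.

**Lemma 5.** *If $K\ne\{0\}$ is a closed convex cone and $x$ is admissible, then $E\{k(K)-k(K\cap x^\perp)\}\ge(256L^4)^{-1}$.*

*Proof.* Write $k=k(K)$. For $t>0$, put $\rho_\pm=R(g\pm tx)-R(g)\mp2tx^{\rm T}u(g)\ge0$. Convex domination and homogeneity give $E(\rho_\pm)\le4L^2t^2k$. By (A4),

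$$R(g)-R_{K\cap x^\perp}(g)\ge2t|x^{\rm T}u(g)|-\rho_+-\rho_-.$$

For a unit vector $a$, $E(x^{\rm T}a)^4\le4L^2$, so Hölder's inequality gives $E|x^{\rm T}a|\ge1/(2L)$. The expected decrease is therefore at least $tE\{r(g)\}/L-8L^2t^2k$. Its maximum over $t$ is $[E\{r(g)\}]^2/(32L^4k)$. Finally, $K$ contains a ray and $\mathrm{var}\{r(g)\}\le1$, so $[E\{r(g)\}]^2\ge\max\{1/(2\pi),k-1\}\ge k/8$. □

Let $f$ be a smooth complex function on $[0,\infty)$ with $|f^{(l)}|\le C\delta^{-l/2}$ for $l=0,\ldots,3$. Define

$$\mathcal E(K,x)=E\big[f\{R_{K\cap x^\perp}(g)\}-(f-f'-f''/2)\{R_K(g)\}\big].$$

The next lemma is the main estimate. Its last part uses a cancellation of skewness terms between $x$ and $-x$.

**Lemma 6.** *Let $x$ be admissible and let $k=k(K)$ satisfy $\delta^{1/4}\le k\le2\delta$. Put $t_0=L^2k^{-1/2}$ and $\nu=k^{-1/2}[1+\|E\{u(g)\}\|_\infty]$. Then:*

(i) *on an overwhelming event, $t\mapsto R(g+tx)$ has a negative derivative at $-t_0$ and a positive derivative at $t_0$;*

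(ii) $\mathcal E(K,x)\prec\delta^{-1/2}k^{-1/2}$;

(iii) $\mathcal E(K,x)\prec\delta^{-1/2}(\nu^{3/2}+\nu n^{1/2}k^{-3/2})$.

*Proof.* (i) Fix $t\in[0,t_0]$, and put $y=g+tx$ and $\kappa_i=E(x_i^3)$. Given $y$, the $x_i$ are independent. The conditional law of $x_i$ has a density, with respect to its unconditional law, proportional to

$$\exp(ty_iz-t^2z^2/2)=1+ty_iz+t^2(y_i^2-1)z^2/2+O_\prec(k^{-3/2}).\tag{A6}$$

The expansion holds for $|z|\le L$ on the overwhelming event $\|y\|_\infty\le L$. With $\eta_i=\kappa_i(y_i^2-1-t^2)$, it gives

$$E(x_i\mid y)=ty_i+t^2\eta_i/2+e_i,\qquad e_i\prec k^{-3/2}.$$

It also shows that the conditional variance is $1+t\kappa_iy_i+O_\prec(k^{-1})$, and that the conditional third central moment is $\kappa_i+O_\prec(k^{-1/2})$. Each of the vectors $\eta$ and $e$ has independent centred coordinates.

Put $\hat u=u(y)/r(y)$, taken as zero if $r(y)=0$. Let $a=tr(y)$ and $S=\hat u^{\rm T}\{x-E(x\mid y)\}$. By (A5),

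$$E(x^{\rm T}\hat u\mid y)=a+t^2\eta^{\rm T}\hat u/2+O_\prec(k^{-1}),\qquad t^2\eta^{\rm T}\hat u\prec k^{-1/2}.\tag{A7}$$

Gaussian concentration and (A5) give $r(y)-k^{1/2}\prec1$. Hoeffding's inequality, applied given $y$, shows that $|S|\le L^2/2$ on an overwhelming event. At $t=t_0$ we have $a=L^2\{1+o(1)\}$, and so $x^{\rm T}u(y)>0$. Applying the same argument to $-x$ proves (i).

These bounds also give $x^{\rm T}u(y)\prec k^{1/2}$ for each $t\in[0,t_0]$. By convexity of $R$ and (A3),

$$R(y)-R(g)\prec1,\qquad\|u(y)-u(g)\|\prec1.\tag{A8}$$

Let $I=E[f\{R(g)\}-f\{R_{K\cap x^\perp}(g)\}]$. By (A4) and (i), we can integrate the derivative of $f\{R(g+tx)\}$ from zero to a minimizer of $R(g+tx)$ in $(-t_0,t_0)$. Convexity then gives, up to a negligible term,

$$I=2\sum_\pm\int_0^{t_0}E\big[f'\{R(y)\}\,r(y)\,E\{(x^{\rm T}\hat u)_-\mid y\}\big]\,dt.\tag{A9}$$

Here $\sum_\pm$ adds the displayed expression to the one with $x$ replaced by $-x$ throughout. Since $t_0|f'|r(y)\prec\delta^{-1/2}$, an error $O_\prec(\beta)$ in the inner expectation changes $I$ by $O_\prec(\delta^{-1/2}\beta)$.

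(ii) By (A6), the conditional densities lie in $[1/\Lambda,\Lambda]$ with $\Lambda-1\prec k^{-1/2}$. Let $x'$ be an independent copy of $x$. Lemma 4(i), applied to each coordinate given $y$, yields

$$\Lambda^{-1}\hat u^{\rm T}x'\le_{\rm cx}S\le_{\rm cx}\Lambda\hat u^{\rm T}x'.$$

By this and (A7), the inner expectation in (A9) is $E\{(a+\hat u^{\rm T}x')_-\mid y\}+O_\prec(k^{-1/2})$.

By (A8), replacing $y$ by $g$ changes $r$ and $\hat u$ by $O_\prec(k^{-1/2})$, the latter in Euclidean norm. It changes $f'(R)$ by $O_\prec(\delta^{-1})$. With $S'=u(g)^{\rm T}x'/r(g)$, we obtain

$$I=E\Big[f'\{R(g)\}\,2\sum_\pm\int_0^{t_0r(g)}(a\pm S')_-\,da\Big]+O_\prec(\delta^{-1/2}k^{-1/2}).$$

On an overwhelming event $|S'|\le t_0r(g)$, and the factor multiplying $f'$ is then $S'^2$. Since $E(S'^2\mid g)=1$ when $r(g)>0$, and $f''=O(\delta^{-1})$, this proves (ii).

(iii) Each coordinate of $u(g)$ is 1-Lipschitz in $g$. Gaussian concentration and (A8) therefore give $\|\hat u\|_\infty\prec\nu$. Apply Lemma 4(ii), given $y$, to $S$ divided by its conditional standard deviation. Then expand about mean $a$ and variance one, using (A7), the conditional moments above and $\nu\ge k^{-1/2}$. The result is

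$$E\{(x^{\rm T}\hat u)_-\mid y\}=\Psi(a)+B(y)+O_\prec(\nu^{3/2}),$$

where

$$B(y)=\frac{t^2}2\Psi'(a)\,\eta^{\rm T}\hat u+\frac t2\Psi''(a)\sum_i\kappa_iy_i\hat u_i^2+\frac16\Psi'''(a)\sum_i\kappa_i\hat u_i^3\prec\nu.$$

Replacing $x$ by $-x$ changes the function $B$ into $-B$. Integrating (A6) over the law of $x_i$ shows that, on $[-L,L]$, the densities of $g_i\pm tx_i$ relative to $N(0,1)$ are both $1+t^2(y_i^2-1)/2+O_\prec(k^{-3/2})$. Their squared Hellinger distance is thus $O_\prec(k^{-3})$. The total variation distance between the laws of $g+tx$ and $g-tx$ is consequently $O_\prec(n^{1/2}k^{-3/2})$. The bound on $B$ holds under both laws, so its two contributions to (A9) sum to $O_\prec(\delta^{-1/2}\nu n^{1/2}k^{-3/2})$.

It remains to treat $\Psi(a)$. For fixed $t$, let $H(\rho)=f'(\rho^2)\rho\Psi(t\rho)$ and

$$\rho_\tau=e^{(t^2-\tau^2)/2}\,r(g+\tau x)\quad(0\le\tau\le t).$$

By (A7) at $\tau$, the conditional mean of $d\rho_\tau/d\tau$ given $g+\tau x$ is $O_\prec(k^{-1/2})$. Also $H'(\rho_\tau)\prec k/\delta+\delta^{-1/2}\prec(k/\delta)^{1/2}$. Hence $E\{H(\rho_t)-H(\rho_0)\}\prec t_0\delta^{-1/2}$.

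Now $\rho_0^2=R(g)+t^2R(g)+O_\prec(k^{-1})$ and $e^{t^2/2}=1+O_\prec(k^{-1})$. Substituting $a=tr(g)$, the contribution of $\Psi$ to (A9) is

$$4E\int_0^\infty f'\{R(g)+a^2\}\Psi(a)\,da+O_\prec(\delta^{-1/2}k^{-1}).$$

Finally, $4\int_0^\infty\Psi(a)\,da=1$ and $4\int_0^\infty a^2\Psi(a)\,da=1/2$. Taylor's theorem turns the main term into $E[(f'+f''/2)\{R(g)\}]+O(\delta^{-3/2})$. This proves (iii). □

To use Lemma 6(iii), we need to bound $\nu$ for the cones $K_j$. The proof leaves out one column and resamples one row, in the spirit of the leave-one-out method of El Karoui (2018). Put $J=\lceil L^5\delta\rceil$, $k_*=\delta^{11/12}$ and $k_j=k(K_j)$.

**Lemma 7.** *Fix $\xi_1,\ldots,\xi_n\in[L^{-1},L]$ such that $k(C_h)\le2\delta$, and let $x_1,\ldots,x_J$ be independent and admissible. On an overwhelming event, every $j\le J$ with $k_j>k_*$ satisfies*

$$\|E_g\{u_{K_j}(g)\}\|_\infty\prec(\delta/k_*)^{1/2}.$$

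*Proof.* Let $u=u_{C_h}(y)$. If $u_i/\xi_i$ exceeds the average of the $u_l/\xi_l$, a small decrease in $u_i$ raises the ratio of their geometric to their arithmetic mean. The vector then stays in $C_h$, so optimality of the projection forces $u_i\le y_i$. Consequently

$$0\le u_i\le\max(y_i,\ L^2n^{-1/2}\|u\|).\tag{A10}$$

Let $M=(x_1,\ldots,x_j)$, and consider minimizing $R_{C_h}(g+M\lambda)$ over $\lambda\in R^j$. By (A4), the infimum subject to $\lambda_l=t$ is $R_{K^{(l)}}(g+tx_l)$. Here $K^{(l)}\supset K_j$ is the cone formed without the $l$th equation, and it is independent of $x_l$.

Apply Lemma 6(i) given $K^{(l)}$, on the event $k(K^{(l)})>k_*$. Apart from an event of negligible probability, $k_j>k_*$ implies that all these profiles are coercive, with minimizers bounded by $L^2k_*^{-1/2}$. A minimizer $\lambda$ then exists, and

$$\|\lambda\|\le D=L^2(J/k_*)^{1/2}.$$

Whenever minimizers exist, let $\lambda$ be the one of least norm and put $u=u_{C_h}(g+M\lambda)$. Stationarity gives $M^{\rm T}u=0$. Hence $u=u_{K_j}(g)$, and $\|u\|\le\|g\|$.

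Let $z^{\rm T}$ be the $i$th row of $M$. Let $A_i$ be the event that $\lambda$ exists, $\|\lambda\|\le D$, $u_i>0$ and $z^{\rm T}\lambda>L^2D$. Replace $z$ by an independent copy $z'$, and mark the resulting objects with primes. On $A_i\cap A_i'$, (A3) and the two stationarity equations give

$$0\le(u-u')^{\rm T}(M\lambda-M'\lambda')=u_i(z-z')^{\rm T}\lambda'+u_i'(z'-z)^{\rm T}\lambda.$$

This forces $z^{\rm T}\lambda'>L^2D$ or $z'^{\rm T}\lambda>L^2D$. But $z$ is independent of $\lambda'$, and $z'$ of $\lambda$. Hoeffding's inequality gives $\mathrm{pr}(A_i\cap A_i')\le2\exp(-L^2/2)$.

Given $g$ and the other rows, $A_i$ and $A_i'$ are independent and equally likely. Thus $\mathrm{pr}(A_i)^2\le\mathrm{pr}(A_i\cap A_i')$, and $\mathrm{pr}(A_i)$ is negligible. By (A10), $\|u\|_\infty\prec(\delta/k_*)^{1/2}$ whenever $k_j>k_*$, outside an event of negligible probability. Integration over $g$, Markov's inequality and a union bound over $j$ finish the proof. □

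*Proof of Theorem* 1. It is enough to consider an arbitrary sequence of values of $h$, and we may pass to subsequences. Put $\delta=nd(h)$, and suppose first that $\delta\ge n^{2/5}$. We show that

$$(N-\delta)/\{nv(h)\}^{1/2}\to N(0,1)\tag{A11}$$

in distribution.

We first make $x_1,\ldots,x_J$ admissible by a moment-preserving truncation, a device also used by Erdős et al. (2012). For an entry $Z$, put $Z'=ZI(|Z|\le L/2)$ and $\beta=1-E(Z'^2)$, so that $|E(Z')|\le2\beta/L$. If $\beta>0$, then with probability $\alpha=4\beta/L^2$ replace $Z'$ by an independent variable with values $\pm\{1+(1-\alpha)L^2/4\}^{1/2}$ and mean $-(1-\alpha)E(Z')/\alpha$. The result is bounded by $L$ and has mean zero and variance one. By Assumption 1, the probability that any of the $nJ$ entries changes is negligible.

Next condition on the $\xi_i$. They satisfy the conditions of Lemma 7 with probability tending to one. The bounds on $\xi_i$ follow from Assumption 2. The bound on $k(C_h)$ follows from Lemma 3, since $r_{C_h}(g)-k(C_h)^{1/2}=O_p(1)$ by Gaussian concentration.

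The sequence $k_j$ is nonincreasing. Lemma 5 and telescoping give, for $m>0$,

$$E[\#\{j<J:0<k_j\le m\}]\le256L^4m.\tag{A12}$$

In particular $\mathrm{pr}(N>J)\le512/L\to0$, so the later columns do not matter.

Write $\mathcal E_j=\mathcal E(K_j,x_{j+1})$, evaluated with $K_j$ held fixed. We bound the expected sum of $|\mathcal E_j|$ over $j<\min(N,J)$ in three ranges.

When $0<k_j<\delta^{1/4}$, use $|\mathcal E_j|\le C\delta^{-1/2}\{1+E(k_j-k_{j+1}\mid K_j)\}$. By (A12) and telescoping, these steps contribute $O_\prec(\delta^{-1/4})$.

When $\delta^{1/4}\le k_j\le k_*$, use Lemma 6(ii) and apply (A12) on dyadic intervals. These steps contribute $O_\prec\{(k_*/\delta)^{1/2}\}=O_\prec(\delta^{-1/24})$.

When $k_j>k_*$, Lemma 7 gives $\nu\prec\delta^{-5/12}$. Since $n\le\delta^{5/2}$, Lemma 6(iii) bounds the contribution by

$$O_\prec\{J\delta^{-1/2}(\delta^{-5/8}+\delta^{-5/12+5/4-11/8})\}=O_\prec(\delta^{-1/24}).$$

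For sufficiently small $\epsilon$, therefore,

$$E\sum_{j<\min(N,J)}|\mathcal E_j|\to0.\tag{A13}$$

Fix $\theta\in R$, and put $\zeta=\mathrm i\theta\delta^{-1/2}+\theta^2/\delta$. Take $f(z)=e^{\zeta z}\chi(z/\delta)$, where $\chi$ is smooth, equals one on $[0,4]$ and vanishes beyond $5$. This $f$ has the required derivative bounds, and

$$1-\zeta-\zeta^2/2=\exp(-\mathrm i\theta\delta^{-1/2})+O(\delta^{-3/2}).$$

Let $F_j=E_g[f\{R_{K_j}(g)\}]$. The event $R_{K_j}(g)<4\delta$ is overwhelming. Hence, on $\{j<N\}$,

$$E(F_{j+1}\mid x_1,\ldots,x_j)=\exp(-\mathrm i\theta\delta^{-1/2})F_j+\mathcal E_j+O(\delta^{-3/2}).$$

Sum the increments of $\exp(\mathrm i\theta j\delta^{-1/2})F_j$ up to $\min(N,J)$. The $F_j$ are bounded, $F_N=f(0)=1$ and $J\delta^{-3/2}\to0$. Thus (A13) gives $E\exp(\mathrm i\theta N\delta^{-1/2})=F_0+o(1)$, uniformly over the permitted values of the $\xi_i$.

Averaging over the $\xi_i$ and using Lemma 3, we find

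$$E\exp\{\mathrm i\theta(N-\delta)\delta^{-1/2}\}=\exp\Big\{\theta^2-\frac{\theta^2}2\Big(\frac vd+2\Big)\Big\}+o(1)=\exp\Big(-\frac{\theta^2v}{2d}\Big)+o(1).$$

As $v\asymp d$, this proves (A11). Convergence to a continuous distribution function is uniform, so (10) gives the required approximation whatever the value of $p$.

Suppose next that $\delta<n^{2/5}$ and $p\ge2n^{2/5}$. The normal term in (8) tends to zero because $v=O(d)$. The probability also tends to zero, by monotonicity in $h$ and the case $\delta=n^{2/5}$.

Finally, suppose that $\delta<n^{2/5}$ and $p<2n^{2/5}$. By (6), $nh=\delta+o(1)$ and $nv(h)\sim2\delta$. Lemma 2 gives

$$\mathrm{pr}(w_n\le nh)=\Phi\{(\delta-p)/(2p)^{1/2}\}+o(1).$$

If $\delta/p\to1$, this agrees with (8). If $\delta/p$ stays away from one, the two arguments of $\Phi$ diverge with the same sign. □

*Proof of Theorem* 2. A normal limit requires $\mathrm{pr}(w_n<\infty)\to1$. By (9), this forces $(n-2p)/n^{1/2}\to\infty$.

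Conversely, assume this condition and put $\Delta_n=\{v(h_n)/n\}^{1/2}/s(h_n)$. We may suppose that $h_n$ converges in $[0,\infty]$. If its limit is zero, (6) gives $\Delta_n/h_n\sim(2/p)^{1/2}\to0$. If the limit is finite and positive, then $\Delta_n\to0$. If it is infinite, (7) gives $\Delta_n\sim n^{1/2}/(n-2p)\to0$.

In each case, for fixed $z$, the ratios $s(h)/s(h_n)$ and $v(h)/v(h_n)$ tend to one uniformly on $|h-h_n|\le|z|\Delta_n$. Since $d'=s$, the argument of $\Phi$ in (8) at $h=h_n+z\Delta_n$ tends to $z$. This proves (11).

If $p=o(n)$, then (6) gives $n\Delta_n\sim(2p)^{1/2}$ and $nh_n-p\sim E(\xi^4)p^2/(2n)$. In this range, (2) therefore holds if and only if $p^{3/2}/n\to0$. If $p/n$ is bounded away from zero along a subsequence, take $h=p/n$ in (8). The function $h-d(h)$ is positive and increasing, and $v$ is bounded. Hence $\mathrm{pr}(w_n\le p)\to0$ along that subsequence, and (2) fails. □

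*Proof of Theorem* 3. Fix $z>0$ and define $h$ by $e^{-h}=\pi z/(\omega^2n^{1/2})$. The left-hand side of (12) is at least $z$ exactly when $w_n\le nh$. By (7),

$$nd(h)-p=\tfrac12n^{1/2}\{\gamma-z+o(1)\},\qquad v(h)\to1/4.$$

Theorem 1 shows that the probability of this event tends to $\Phi(\gamma-z)$, which proves (12). The last assertion follows from (9). □
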